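# Distortion of Efficient Alignment: Does It Help When the Comparisons Determine the Best Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that users with different utilities compare outputs through individual Bradley–Terry models with temperature $\beta$. Nash Learning from Human Feedback (NLHF) then has distortion $(\frac12+o(1))\beta$. Gölz, Haghtalab, and Yang proved this optimal using populations that the comparison data cannot tell apart. Their argument leaves room for a method that does far better whenever the data are informative.

We show that, unless $\mathsf{NP}=\mathsf{RP}$, no such method runs in polynomial time. Every efficient method that learns from pairwise win rates has distortion at least $\beta/2-\log\beta-O(1)$, *even on instances whose win rates determine the average utility of every alternative exactly*. On our hard instances, polynomially many comparisons and exponential time suffice to find the optimal policy. Without a KL constraint, we prove a lower bound of $\Omega(\beta/\log\beta)$ on instances whose win rates determine the best alternative.

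## 1 Introduction

Language models are aligned using pairwise comparisons collected from people who disagree with one another. Gölz, Haghtalab, and Yang (2025), henceforth GHY, measure the result by its *distortion*: the factor by which the learned policy's average utility falls short of the best feasible policy's. They prove that NLHF (Munos et al., 2024) has distortion at most
$$\kappa(\beta):=\frac\beta2\cdot\frac{1+e^{-\beta}}{1-e^{-\beta}}=\frac\beta2+o(1),$$
and that no method does better when each user supplies one comparison.

In their lower bound, every win rate equals $1/2$. One alternative is strongly liked by a few users, the others are slightly liked by many, and the data carry no trace of which is which. A method cannot be faulted for failing there.

Other data sets are more informative. Comparisons against third alternatives can reveal preference intensity, and a method that models the whole population could exploit this. So we ask: *if the comparisons determine the best policy, can an efficient method come close to it?*

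**Identifiable instances.** Call an instance *identifiable* if one policy is optimal for every population with the observed win rates. We place no restriction on the competing populations, such as a bound on the number of user types. On identifiable instances, the information-theoretically optimal distortion is 1, so any unavoidable loss in the limit of many samples must be due to computation.

### 1.1 Our Results

Essentially all of NLHF's distortion remains unavoidable for polynomial-time methods. Table 1 summarizes the bounds. In all of them, $\beta$ is a large constant and the number of alternatives grows.

**Table 1.** Optimal distortion from win rates. Lower bounds in the last row assume $\mathsf{NP}\ne\mathsf{RP}$.

| Instances | Running time | Social choice setting | Alignment setting |
|---|---|---|---|
| all | unlimited | $\kappa(\beta)$ (GHY) | $\kappa(\beta)$ (GHY) |
| identifiable | unlimited | $1$ | $1$ |
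| identifiable | polynomial | $\Omega(\beta/\log\beta)$ (Thm. 3) | $\ge\beta/2-\log\beta-O(1)$ (Thm. 4) |

In the alignment setting, our bound matches NLHF's guarantee including the leading constant. In the social choice setting, it matches up to a logarithmic factor. Neither bound comes from a shortage of data, since polynomially many comparisons reveal the optimal policy on our instances (Proposition 5).

As a consequence, the best polynomial-time approximation ratio for the *instance-optimal* policy is $(\frac12\pm o(1))\beta$, and NLHF attains it (Corollary 6). In the classical model with full rankings, by contrast, the instance-optimal lottery can be computed exactly in polynomial time (Boutilier et al., 2015; Ebadian et al., 2024).

To our knowledge, no lower bound above 1 was known for general efficient methods on identifiable instances. Appendix A covers further related work and the origins of our techniques.

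## 2 Preliminaries

We use GHY's model. A *population* $\mathcal D$ is a distribution over utility vectors $u\in[0,1]^A$, where $A$ is a set of $m$ alternatives. Write $\mathsf{AvgUtil}(x)=\mathbb E[u(x)]$, extended linearly to policies $\pi\in\Delta(A)$. We call $v(x)=\beta u(x)$ the *height* and $w(x)=e^{v(x)}\in[1,e^\beta]$ the *weight* of $x$. With $\sigma(t)=1/(1+e^{-t})$, the *win rates* are
$$p(x\succ y)=\mathbb E\big[\sigma(v(x)-v(y))\big]=\mathbb E\left[\frac{w(x)}{w(x)+w(y)}\right].$$

**Social choice and alignment settings.** In the social choice setting, every policy is feasible. In the alignment setting, a policy is feasible if $D_{\mathrm{KL}}(\pi\|\pi_{\mathrm{ref}})\le\tau$, for a given reference policy $\pi_{\mathrm{ref}}$ and budget $\tau$. A method's distortion on an instance is the largest average utility of a feasible policy divided by that of the method's policy.

**Efficient methods.** Fix a rational $\beta$. An *efficient method* is a randomized algorithm that runs in time polynomial in $m$ and outputs an alternative. Its policy is the law of this output, and must be feasible. The algorithm and the polynomial may depend arbitrarily on $\beta$.

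The method may request any win rate to accuracy $2^{-t}$ at cost $t$, and its guarantees must hold for all valid answers. This access can simulate a fresh user's comparison up to exponentially small error. Our bounds therefore also cover methods that draw polynomially many comparisons, one per user, even on adaptively chosen pairs. NLHF solves a convex–concave game, so it is efficient up to an arbitrarily small additive error.

Logarithms are natural. Asymptotic notation in $\beta$ hides only absolute constants.

## 3 Hiding the Best Alternative

Both lower bounds come from one reduction. It has $K$ *candidates* $a_1,\dots,a_K$, of which one is much better than the others. The win rates determine which one, but reading off the answer requires solving satisfiability. The reduction uses two ingredients, whose sizes depend only on $\beta$.

**Frames.** The first ingredient fixes an absolute utility scale. A *frame* is a finitely supported population $\mathcal F$ on a set $G$ of alternatives, with two *anchors* $o,o'\in G$ and a number $W>1$. We require that every population on $G$ with the win rates of $\mathcal F$ has $w(o)=1$ and $w(o')=W$ almost surely.

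**Disguises.** The second ingredient makes the good candidate resemble the bad ones. Let
$$\Lambda(s)=(4-s^2)^2(s+1)(s+3)(s+4),\qquad V=\{q/\Lambda:\ q\text{ a polynomial of degree at most }7\}.$$
Thus $V$ consists of the rational functions that are bounded at infinity and whose denominator divides $\Lambda$.

A *disguise* consists of the following data:

- a frame;
- a rational $\lambda$ with $1\le\lambda\le e^\beta/4$;
- a finite set $S\subset[1/\lambda,e^\beta/\lambda]$ of rational *levels*, all below 2 or all above 2;
- distributions $\Pi_1,\dots,\Pi_K$ over $S^K$, where $K\ge2$.

Candidate $a_i$ will have weight $\lambda s_i$, where $s\sim\Pi_j$ when $a_j$ is the good candidate. For $g\in G$, put $T_g(s)=\mathbb E_{\mathcal F}[\lambda s/(\lambda s+w(g))]$. We require:

* **(D1)** For all $i\ne i'$, $h,h'\in V$, and $g\in G$, the expectations under $\Pi_j$ of $h(s_i)h'(s_{i'})$, of $T_g(s_i)$, and of $s_i/(s_i+s_{i'})$ do not depend on $j$.
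* **(D2)** Under each $\Pi_j$, each coordinate $s_i$ takes at most eight values.
* **(D3)** The finitely many weights and probabilities defining $\mathcal F$ and the $\Pi_j$ can be computed to accuracy $2^{-t}$ in time polynomial in $t$.

**Lemma 1 (Hiding Lemma).** *Fix a disguise. From Boolean formulas $\psi_1,\dots,\psi_K$, one can compute in polynomial time a set $A\supseteq G\cup\{a_1,\dots,a_K\}$ and, to any polynomial number of bits, a matrix $p$ with the following properties.*

*(a) If $\psi_j$ is satisfiable, some population $\mathcal D_j$ has win rates $p$. It restricts to $\mathcal F$ on $G$, gives the candidates weights $\lambda s$ with $s\sim\Pi_j$, and gives all other alternatives weights in $[\lambda,4\lambda]$.*

*(b) If $\psi_j$ is the only satisfiable formula, every population with win rates $p$ agrees with $\mathcal D_j$ on the average utility of every alternative outside $G$.*

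*Proof sketch (full proof in Appendix B).* Each user's utilities for auxiliary alternatives spell out a string of bits. The string proves that, for some $j$, the formula $\psi_j$ is satisfiable and the user's levels lie in the support of $\Pi_j$. This proof is secret-shared, so no two bits reveal anything about the satisfying assignment. A comparison involves only two alternatives. Together with (D1), this lets us compute the win rates without knowing $j$.

For (b), we exhibit nonnegative functions of a user's weights whose expectations are determined by the win rates and vanish under $\mathcal D_j$. They force almost every user of any competing population to carry a valid proof and to have the levels it describes. By (D2), few enough levels remain that the win rates determine their probabilities. ∎

In case (b), we call $\mathcal D_j$ a *planted population* and $a_j$ its *planted candidate*.

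**Lemma 2.** *Fix a disguise. If an efficient method outputs the planted candidate with probability at least $2/K$ on every planted population, then $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* Given a formula $\psi$, maintain a list of assignment prefixes of equal length, starting with the empty prefix. We preserve the invariant that, if $\psi$ is satisfiable, some listed prefix extends to a satisfying assignment.

If the list has fewer than $K$ entries, extend every entry by one bit in both ways. If these entries are already complete assignments, instead stop, and accept exactly when one of them satisfies $\psi$.

If the list has at least $K$ entries, split it into $K$ nonempty groups. Let $\psi_i$ say that the assignment satisfies $\psi$ and has a prefix in group $i$. Apply Lemma 1 and run the method repeatedly on $p$, cutting it off at its time bound. Delete the group whose candidate is output least often.

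If two or more $\psi_i$ are satisfiable, any deletion preserves the invariant. If only $\psi_j$ is, then $a_j$ is output with probability at least $2/K$, whereas the least frequent candidate has frequency at most $1/K$. By Hoeffding's inequality, polynomially many runs make it exponentially unlikely that group $j$ is deleted. This slack also absorbs the error from simulating samples.

There are at most $K$ deletions per prefix length, and we never accept an unsatisfiable formula. Hence $\mathrm{SAT}\in\mathsf{RP}$. ∎

## 4 Social Choice

Without a KL constraint, a method may select any alternative, including those in the frame. The obvious frame has an anchor of utility 1, which would be an optimal choice. We therefore need a frame in which every alternative has low average utility.

**Theorem 3 (Lower Bound for Efficient Voting Rules).** *Assume $\mathsf{NP}\neq\mathsf{RP}$. For every sufficiently large rational $\beta$, every efficient method has distortion $\Omega(\beta/\log\beta)$ on some identifiable social choice instance.*

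*Proof sketch (full proof in Appendix D).* We construct an affine function of the win rates whose minimizers are "staircases." In a staircase, a small fraction of the alternatives climbs through the range of heights in steps of order $\log\beta$. This presses all other alternatives, including the anchors, down to height $O(\log\beta)$. Choosing the climbing alternatives at random for each user gives a frame whose average heights are all $O(\log\beta)$.

Because so few frame alternatives are high, comparisons barely distinguish a candidate slightly above the low ones from a candidate at height $\beta$. A small correction removes the remaining difference exactly. In the resulting disguise, the planted candidate has average utility $\Omega(1)$ and every other alternative has $O(\log\beta/\beta)$. ∎

## 5 AI Alignment with a KL Constraint

In the alignment setting, users may compare alternatives that the reference policy does not generate. GHY's exponential lower bound for reward-based RLHF (their Theorem 6) uses a similar mismatch. This freedom lets us use the obvious frame and obtain the sharp constant.

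**Theorem 4 (Lower Bound for Efficient Alignment).** *Assume $\mathsf{NP}\neq\mathsf{RP}$. There is an absolute constant $C$ such that, for every sufficiently large rational $\beta$, every efficient method has distortion at least*
$$\frac\beta2-\log\beta-C$$
*on some alignment instance whose win rates determine the average utility of every alternative.*

*Proof sketch (full proof in Appendix E).* We start from GHY's contrast between a rare strong preference and a common weak one. The planted candidate occasionally has height $\beta-2\log\beta-O(1)$. Each other candidate has height about $\beta^{-2}$, and does so about $2\beta^2$ times as often. Both perform equally well against the anchor of height 0, although their average utilities differ by a factor of about $\beta/2$.

All other auxiliary alternatives have height $\beta-O(1)$, so they beat both kinds of candidate almost always. We cancel the remaining discrepancies exactly by placing tiny masses on eight further levels. This changes the ratio by only $O(1)$. ∎

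## 6 Extensions

**Finitely many comparisons.** Consider the following exponential-time method, *mixture fitting*. It finds a population whose win rates are closest to the empirical ones in maximum norm, and returns an optimal feasible policy for that population. An inverse-polynomially accurate fit suffices, and can be found by linear programming over a grid of utility vectors.

**Proposition 5.** *Fix $\beta$ as in Theorems 3 and 4. On the instances constructed there, mixture fitting returns the optimal policy with probability at least $1-\delta$, given $\mathrm{poly}(m)\log(2/\delta)$ comparisons on uniformly random pairs, one per user.*

The proof is in Appendix C.

**Instance-optimal policies.** Given win rates $p$, the *instance distortion* of a policy is its worst distortion over all populations with win rates $p$ (see Halpern et al., 2026). Its minimum over feasible policies is always at least 1, and equals 1 on identifiable instances. Theorem 4 and GHY's Theorem 7, which bounds NLHF's distortion by $\kappa(\beta)$ on every instance, therefore give the following.

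**Corollary 6.** *NLHF minimizes instance distortion to within a factor $\kappa(\beta)=\beta/2+o(1)$. Unless $\mathsf{NP}=\mathsf{RP}$, for large rational $\beta$ no efficient method achieves a factor below $\beta/2-\log\beta-C$.*

## 7 Discussion

NLHF makes no attempt to reconstruct the population. In the worst case, efficient attempts to do so gain almost nothing, even when the win rates determine all average utilities. An identifiability theorem is thus not enough to justify a better efficient guarantee. One also needs structural assumptions or richer feedback.

Our results have limits. They concern large $\beta$ and highly structured instances, so they do not rule out gains on typical data. They concern methods that learn from win rates, and do not cover methods that link several answers from one user. Finally, we have not determined whether the logarithmic factor in Theorem 3 is necessary. Can an efficient voting rule achieve distortion $o(\beta)$ on all identifiable instances?

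## A Additional Related Work

**Distortion under probabilistic choice.** Alipour and Goyal (2026) bound the distortion of Borda and Copeland by $2\kappa(\beta)$, and prove a $(5/8-\varepsilon)\beta$ lower bound for deterministic finite-precision tournament rules. Brodkey et al. (2026) study GHY's guarantee for overlapping groups. Aiyer and Shao (2026) determine how many repeated comparisons per user are needed to rank by average utility. Their lower bound matches moments, as our disguises do. These lower bounds concern either particular rules or missing information.

**Identifiability and computation.** Zhang et al. (2022) study identifiability of ranking mixtures with a prescribed number of components. We identify average utilities among all mixtures. The closest classical hardness results concern deciding whether given pairwise marginals are realizable at all (e.g., Pitowsky, 1991). Our win rates are promised to be realizable, and the hard task is to approximate their welfare optimum.

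**Techniques we borrow.** Enforcing constraints through second moments is standard for correlation polytopes (Pitowsky, 1991). Lemma 7 is an elementary form of zero-knowledge proofs with few queries (Kilian et al., 1997) and of private circuits (Ishai et al., 2003). Broadbent and Grilo (2020) use locally simulatable proofs to show hardness of a quantum marginal problem. The pruning in Lemma 2 comes from the theory of selective sets (Selman, 1979; Hemaspaandra et al., 1997). The penalty in Appendix D adapts the fence inequalities for linear orders (Grötschel et al., 1985; Leung and Lee, 1994).

## B Proof of the Hiding Lemma

### B.1 Proofs with Known Second Moments

**Lemma 7.** *From a Boolean circuit $\Phi(z,\xi)$, one can compute in polynomial time a system of integer linear equations in $0/1$ variables $b=(b_\alpha)$, which include the bits of $z$. One can also compute rational polynomials $q_\alpha$ of degree at most 1 and $q_{\alpha\alpha'}$ of degree at most 2, such that:*

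*(i) Every $0/1$ solution satisfies $\Phi(z,\xi)=1$ for some $\xi$.*

*(ii) Whenever $\Phi(z,\xi)=1$, there is a random solution $b$ extending $z$ with $\mathbb E[b_\alpha]=q_\alpha(z)$ and $\mathbb E[b_\alpha b_{\alpha'}]=q_{\alpha\alpha'}(z)$.*

*Each equation has constant size, and the number of equations is linear in the number of variables.*

*Proof.* Assume that $\Phi$ consists of NAND gates. Give each wire a variable over $\mathbb F_2$, and write down the equations

- $\zeta''+\zeta\zeta'+1=0$ for each gate with inputs $\zeta,\zeta'$ and output $\zeta''$;
- $\zeta+z_\alpha=0$ for the input wire $\zeta$ carrying $z_\alpha$;
- $\zeta+1=0$ for the output wire.

Replace each wire variable by a sum of five fresh variables, its *shares*, and multiply out. Each equation now says that between 6 and 31 *terms* sum to zero. A term is the constant 1, a bit of $z$, a share, or a product of two shares. Occurrences in different places count as different terms.

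For each unordered pair $\{X,Y\}$ of terms in the same equation, add a *mask* bit $M_{XY}$. Replace the equation by the local constraints
$$X=\sum_{Y\ne X}M_{XY}\pmod 2\qquad\text{for each of its terms }X.$$
On a connected graph, prescribed parities at the vertices can be realized by edge bits exactly when they sum to zero. So suitable masks exist exactly when the original equation holds.

The *view* of $X$ consists of the bits occurring in $X$ and the masks incident to $X$. It has at most 32 bits. Add one indicator variable for each assignment to the view that satisfies the local constraint. Over the integers, require that these indicators sum to 1, and that each bit of the view equals the sum of the indicators that set it to 1. This is our system, and (i) follows.

For (ii), evaluate the circuit on $(z,\xi)$. Draw each wire's shares uniformly subject to their sum. Then draw the masks uniformly subject to the local constraints. Every variable $b_\alpha$ is a function of a single view, so it suffices to describe the joint law of two views, of terms $X$ and $Y$.

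These views contain at most four distinct shares, which are therefore independent and uniform. Given all shares, the masks incident to $X$ or $Y$ are uniform subject only to the constraints at $X$ and $Y$. Indeed, after any such choice, the other terms of each equation form a connected graph whose residual parities sum to zero. So every choice has the same number of completions.

The joint law thus depends only on those of $X,Y$ that are bits of $z$, and it can be computed by enumerating constantly many cases. A function of one bit is a polynomial of degree at most 1, and a function of two bits is one of degree at most 2. ∎

### B.2 The Construction

Let $f_k(t)=t/(t+k)$ for $k=1,\dots,4$, and define
$$\theta_1(s)=\frac{c\,(s+1)^2}{4-s^2},\qquad \theta_2(s)=\frac{c\,s^2}{4-s^2}.$$
Here $c\neq0$ is rational, has the sign of $4-s^2$ on $S$, and is small enough that both functions map $S$ into $[0,1]$. Let $R\ge2$ be a common denominator of their values on $S$. We use two facts.

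* **(F1)** The space $V$ is spanned by $f_1,f_3,f_4$ and the polynomials of degree at most 2 in $\theta_1,\theta_2$. Indeed, $1,\theta_1,\theta_2$ span all quadratics divided by $4-s^2$, so their products span all quartics divided by $(4-s^2)^2$. The functions $f_1,f_3,f_4$ supply the other three poles.
* **(F2)** The functions $f_k$, $\theta_1f_k$, and $\theta_2f_k$ lie in $V$ for $k=1,\dots,4$. Their denominators divide $\Lambda$, and they are bounded at infinity.

Let $z$ consist of $2K$ blocks of $R$ bits, two blocks per candidate. The witness $\xi$ consists of an index $j$, an assignment, and a vector $s\in S^K$. The circuit $\Phi(z,\xi)$ checks that

- the assignment satisfies $\psi_j$;
- $s$ lies in the support of $\Pi_j$;
- for each $i$, the two blocks of $a_i$ have means $\theta_1(s_i)$ and $\theta_2(s_i)$.

Apply Lemma 7 to $\Phi$. The set $A$ consists of $G$, the candidates, four *rulers* $r_1,\dots,r_4$, and two alternatives $x_\alpha,y_\alpha$ for each variable $b_\alpha$.

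If $\psi_j$ is satisfiable, a user of $\mathcal D_j$ is drawn as follows. Draw $s\sim\Pi_j$. Draw the blocks of $z$ independently and uniformly subject to their required means, and extend $z$ to $b$ by Lemma 7(ii). Independently draw the weights on $G$ from $\mathcal F$. Set
$$w(a_i)=\lambda s_i,\qquad w(r_k)=\lambda k,\qquad w(x_\alpha)=\lambda(1+3b_\alpha),\qquad w(y_\alpha)=\lambda(2+b_\alpha).$$

### B.3 Proof of Lemma 1(a)

Given $s$, a bit in a block of mean $\theta$ has expectation $\theta$. The product of two distinct bits in that block has expectation $\theta(R\theta-1)/(R-1)$. Different blocks are conditionally independent.

By Lemma 7, $\mathbb E[b_\alpha\mid s]$ and $\mathbb E[b_\alpha b_{\alpha'}\mid s]$ are therefore known polynomials, of degrees at most 1 and 2, in the values $\theta_1(s_i),\theta_2(s_i)$. By (F1) and (F2), each of
$$\mathbb E[b_\alpha],\qquad \mathbb E[b_\alpha b_{\alpha'}],\qquad \mathbb E[f_k(s_i)],\qquad \mathbb E[b_\alpha f_k(s_i)]\tag{1}$$
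is a known linear combination of expectations $\mathbb E[h(s_i)h'(s_{i'})]$ with $i\ne i'$ and $h,h'\in V$. (Note that $1\in V$.) By (D1), none of them depends on $j$.

We now go through the win rates.

- Those within $G$ are given by $\mathcal F$.
- Those between a candidate and a member of $G$, or between two candidates, appear in (D1).
- Those between $G$ and a ruler, $x_\alpha$, or $y_\alpha$ depend only on $\mathcal F$ and $\mathbb E[b_\alpha]$, by independence.
- All others are affine in the quantities (1). For example, $p(a_i\succ x_\alpha)=\mathbb E[(1-b_\alpha)f_1(s_i)+b_\alpha f_4(s_i)]$.

Define $p$ by evaluating these expressions under $\Pi_1$, whether or not any formula is satisfiable. By (D3), this takes polynomial time. ∎

### B.4 Proof of Lemma 1(b)

Let $\mathcal D'$ be any population with win rates $p$, and write $t(x)=w(x)/\lambda$. We repeatedly use the following principle. If a nonnegative function vanishes almost surely under $\mathcal D_j$, and its expectation is determined by the win rates, then it vanishes almost surely under $\mathcal D'$.

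**Step 1: the rulers.** By the definition of a frame, $w(o)=1$ and $w(o')=W$ almost surely. By partial fractions,
$$\frac{(w-\lambda k)^2}{(w+1)(w+W)}$$
is a linear combination of $1$, $w/(w+1)$, and $w/(w+W)$. At $w=w(r_k)$, its expectation is thus determined by the win rates of $r_k$ against the anchors. Hence $t(r_k)=k$ almost surely.

**Step 2: the bits.** We now have $p(x\succ r_k)=\mathbb E[f_k(t(x))]$ for every $x$. The functions
$$\frac{(t-1)^2(t-4)^2}{\prod_{k=1}^4(t+k)}\qquad\text{and}\qquad\frac{(t-2)^2(t-3)^2}{\prod_{k=1}^4(t+k)}$$
are linear combinations of $1,f_1,\dots,f_4$. Hence $t(x_\alpha)=1+3b_\alpha$ and $t(y_\alpha)=2+\tilde b_\alpha$ for some random bits $b_\alpha,\tilde b_\alpha$. The win rates against $r_1$ determine their means.

**Step 3: the equations.** A user prefers $x_\alpha$ to $y_{\alpha'}$ with a probability that is multilinear in $b_\alpha,\tilde b_{\alpha'}$. The coefficient of their product is
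$$\tfrac47-\tfrac46-\tfrac14+\tfrac13=-\tfrac1{84}\ne0.$$
So $\mathbb E[b_\alpha\tilde b_{\alpha'}]$ is the same as under $\mathcal D_j$. Taking $\alpha'=\alpha$ gives $\mathbb E[(b_\alpha-\tilde b_\alpha)^2]=0$. Thus $b=\tilde b$, and all first and second moments of $b$ are as under $\mathcal D_j$.

The squared residual of every linear equation therefore has mean zero, so $b$ is almost surely a solution. Only $\psi_j$ is satisfiable. By Lemma 7(i), almost every user thus has a vector $s$ in the support of $\Pi_j$ such that the block means are $\theta_1(s_i),\theta_2(s_i)$. This vector is unique, since $\theta_2/\theta_1$ is injective on $S$.

**Step 4: the candidates.** We have the identity
$$\theta_2(s)+c\,f_4(t)-\frac43\,\theta_1(s)\big(f_1(t)-f_4(t)\big)=\frac{4c}{4-s^2}\cdot\frac{(t-s)^2}{(t+1)(t+4)}.\tag{2}$$
After clearing denominators, it reads
$$s^2(t+1)(t+4)+(4-s^2)\,t(t+1)-4(s+1)^2t=4(t-s)^2.$$

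Apply (2) with $s=s_i$ and $t=t(a_i)$. The first term on the left is an average of bits. The second has mean $c\,p(a_i\succ r_4)$. For the third, summing over the first block of $a_i$ gives
$$\mathbb E\big[\theta_1(s_i)(f_1(t)-f_4(t))\big]=p(a_i\succ r_1)-\frac1R\sum_\alpha p(a_i\succ x_\alpha).$$
So the win rates determine the expectation of (2). Since $c/(4-s_i^2)>0$, we conclude that $t(a_i)=s_i$ almost surely.

**Step 5: the probabilities.** Expectations of quadratics in $\theta_1(s_i),\theta_2(s_i)$ are determined by the moments of $b$. By Step 4, also $\mathbb E[f_k(s_i)]=p(a_i\succ r_k)$. By (F1), $\mathbb E[h(s_i)]$ is therefore the same under $\mathcal D'$ and $\mathcal D_j$ for every $h\in V$.

By Step 3 and (D2), both laws of $s_i$ are supported in one set of at most eight levels. By Lagrange interpolation, every function on this set is the restriction of a member of $V$. So the two laws coincide.

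Every alternative outside $G$ thus has the same utility distribution under $\mathcal D'$ as under $\mathcal D_j$. ∎

## C Finite-Sample Bounds

**Lemma 8.** *Fix a disguise. There is a constant $C$ such that, for every planted population $\mathcal D_j$ and every $\eta\le1$, the following holds. If all win rates of $\mathcal D'$ are within $\eta$ of those of $\mathcal D_j$, then their average utilities outside $G$ differ by at most $Cm^C\eta^{1/C}$.*

*Proof.* Call a quantity *small* if it has a bound of this form, with $C$ depending only on $\beta$ and the disguise. Suppose that we modify a population so that each alternative's expected absolute change in weight is small. Then all win rates and average utilities change by small amounts, because they are expectations of Lipschitz functions. We make a constant number of such modifications.

We begin with the anchors. Łojasiewicz's inequality (Bochnak et al., 1998, Section 2.6) states the following. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^{1/C}$ for some $C$.

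Apply it to populations on $G$ with at most $|G|^2+2$ atoms, parametrized by weights and probabilities. Let $f$ be the largest deviation from the win rates of $\mathcal F$, and let $g=\mathbb E[|w(o)-1|+|w(o')-W|]$. By Carathéodory's theorem, the inequality extends to all populations on $G$. So resetting the anchors to their exact weights is a small modification.

Each function in Steps 1 and 2 is at least a constant times the squared distance to its zero set, and has small expectation. By Cauchy–Schwarz, rounding first the rulers and then the bit alternatives are small modifications.

In Step 3, the probabilities $\Pr[b_\alpha\ne\tilde b_\alpha]$ and the errors in the second moments are small. Residuals are integers, so a union bound shows that only a small fraction of users has $b\ne\tilde b$ or violates an equation. Replace these users by users drawn from $\mathcal D_j$.

The expectation of (2) is now small, so resetting each $t(a_i)$ to $s_i$ is a small modification. Finally, Step 5 expresses each probability $\Pr[s_i=\ell]$ as a fixed linear combination of expectations whose errors are small. ∎

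*Proof of Proposition 5.* In both constructions, the planted candidate exceeds every other selectable alternative in average utility by a positive gap that depends only on $\beta$. This holds in every population with win rates $p$ (Appendices D and E).

Half of the gap persists in every population whose win rates are within $\eta=1/\mathrm{poly}(m)$ of $p$. Outside $G$, this follows from Lemma 8. On $G$, whose size depends only on $\beta$, it follows from weak compactness: as $\eta\to0$, every limit of such populations has the win rates of $\mathcal F$.

By Chernoff and Hoeffding bounds, $O(m^2\eta^{-2}\log(m/\delta))$ comparisons estimate all win rates within $\eta/3$, with probability at least $1-\delta$. A fit that is optimal to within $\eta/3$ then has win rates within $\eta$ of $p$. Its unique optimal policy is the point mass on the planted candidate. ∎

## D Supplemental Materials for Section 4

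Throughout this appendix, $\beta$ is sufficiently large, and
$$N=\lceil\beta^2\rceil,\qquad L=\Big\lfloor\frac{\beta}{200\log\beta}\Big\rfloor,\qquad \Gamma=\frac{\beta}{2L+3}=(100+o(1))\log\beta.$$

### D.1 A Frame with Low Average Utilities

Let $G=\{o,o'\}\cup\{g_i^-,g_i^+:i\in[N]\}$. A list $I=(i_1,\dots,i_L)$ of distinct indices divides $G$ into *tiers* $0,\dots,2L+3$, from lowest to highest:
$$\{o\},\quad\{g_i^-:i\notin I\},\quad\{o'\},\quad\{g_i^+:i\notin I\},\quad\{g_{i_1}^-\},\{g_{i_1}^+\},\ \dots,\ \{g_{i_L}^-\},\{g_{i_L}^+\}.$$
A ranking of $G$ is an *$I$-staircase* if it places higher tiers above lower ones.

For a ranking, let $[\cdot]$ denote an indicator, and put
$$c_{ij}=[g_i^+\succ g_j^-]+[g_j^-\succ o']+[o'\succ g_i^+]-1\in\{0,1\}.$$
Define the penalty
$$\mathrm{Pen}=L^2-2L\sum_ic_{ii}+2\sum_{i\ne j}c_{ij}+\sum_j[g_j^-\succ o']+3N^2\Big(\sum_i[o'\succ g_i^+]+\sum_{g\ne o}[o\succ g]\Big).$$
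It is an integer of size $O(N^3)$. It is affine in the pairwise indicators, with coefficients of size $O(N^2)$.

**Lemma 9.** *The penalty is nonnegative, and vanishes exactly on staircases.*

*Proof.* If the last parenthesis is nonzero, then $\mathrm{Pen}\ge3N^2-2LN>0$. Otherwise $o$ is last, every $g_i^+$ is above $o'$, and $c_{ij}=[g_i^+\succ g_j^-\succ o']$.

Let $J=\{i:c_{ii}=1\}$. For distinct $i,j\in J$ with $g_i^-\succ g_j^-$, transitivity gives $c_{ij}=1$. Therefore
$$\mathrm{Pen}\ge L^2-2L|J|+|J|(|J|-1)+|J|=(L-|J|)^2.$$
The penalty is zero exactly when $|J|=L$, no $g_j^-$ with $j\notin J$ is above $o'$, and no further $c_{ij}$ equals 1. These conditions describe a staircase. ∎

For a height vector $v\in[0,\beta]^G$, rank the alternatives by $v(g)$ plus independent standard Gumbel noise. Then $g\succ g'$ has probability $\sigma(v(g)-v(g'))$. Let $\mathrm{Pen}(v)$ be the expected penalty. Its average over a population is an affine function of the win rates.

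**Lemma 10.** *Every minimizer $v$ of $\mathrm{Pen}(v)$ has a list $I$ such that:*

*(i) each alternative is at least $0.8\Gamma$ higher than every alternative in a lower tier;*

*(ii) $v(o)=0$, and all alternatives in tiers $0$ through $4$ have height below $6\Gamma$.*

*Proof of (i).* Placing tier $k$ of some list at height $k\Gamma$ yields a staircase except with probability $O(N^2)e^{-\Gamma}$. So the minimum is at most $\delta=O(N^5)e^{-\Gamma}$. By Lemma 9 and Markov's inequality, the ranking drawn from $v$ is a staircase with probability at least $1-\delta$.

Let $I^+$ list the indices of the $L$ highest-ranked $g_i^+$, from lowest to highest. Define $I^-$ likewise from the $g_i^-$. These lists are independent, and in an $I$-staircase both equal $I$. Hence
$$1-\delta\le\Pr[I^+=I^-]\le\max_I\Pr[I^+=I].$$
For a maximizing $I$, the ranking is an $I$-staircase with probability at least $1-2\delta$. If $g$ is in a higher tier than $g'$, it follows that $\sigma(v(g')-v(g))\le2\delta$. Thus $v(g)-v(g')\ge\Gamma-10\log\beta-O(1)\ge0.8\Gamma$.

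*Proof of (ii).* The penalty contains no comparison within a tier, and it vanishes on $I$-staircases. So, as a function of the heights,
$$\mathrm{Pen}(v)=\sum_{\mathrm{tier}(g)>\mathrm{tier}(g')}\omega_{gg'}\,\sigma\big(v(g')-v(g)\big),\qquad|\omega_{gg'}|=O(N^2).$$

For adjacent tiers, $\omega_{gg'}\ge1$. To see this, take an $I$-staircase in which $g,g'$ are neighbors, and swap them. The result has penalty $\omega_{gg'}$ and is not an $I$-staircase. It is not a staircase for another list either, because the order of the $g_i^+$ has not changed.

We claim that for every $H\in(0,\beta)$, some pair in adjacent tiers satisfies
$$v(g')<H\le v(g)\qquad\text{and}\qquad v(g)-v(g')<1.5\Gamma.\tag{3}$$
Suppose that this fails for some $H$. Move each $v(g)$ at velocity
$$\mathrm{tier}(g)-(2L+3)\,[v(g)\ge H].$$
Heights below $H$ do not decrease and the others do not increase, so a short move stays in $[0,\beta]^G$. Consider the derivative of the penalty along this move.

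- Pairs at distance at least $1.5\Gamma$ contribute $O(N^4L)e^{-1.5\Gamma}=o(e^{-\Gamma})$ in total.
- By (i), every other pair in the sum lies in adjacent tiers. By assumption, $H$ does not separate it. Its distance therefore grows at rate 1, and its contribution is negative.
- One of these pairs has distance at most $\Gamma$, since $2L+4$ tiers fit into $[0,\beta]$. It contributes at most $-\sigma'(\Gamma)\le-e^{-\Gamma}/4$.

The derivative is negative, contradicting minimality. This proves the claim.

If $v(o)>0$, then $H=v(o)/2$ would violate the claim, so $v(o)=0$. Next let $H$ be the midpoint of $v(o)$ and $v(o')$. A pair satisfying (3) must contain $o$ or $o'$, so $v(o')-v(o)<3\Gamma$. The same argument for $o'$ and $g_{i_1}^-$ gives $v(g_{i_1}^-)<6\Gamma$. ∎

Among all minimizers, choose $v^\star$ to maximize $v^\star(o')$. Let $\mathcal F$ be the population obtained by applying a uniformly random permutation of $[N]$ to the indices of $v^\star$. Put $W=e^{v^\star(o')}>4$.

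**Lemma 11.** *The population $\mathcal F$ is a frame. In every population on $G$ with its win rates, every alternative has average height $O(\log\beta)$.*

*Proof.* The penalty is invariant under permutations of $[N]$, so all users of $\mathcal F$ minimize it. A population with the same win rates has the same average penalty. Almost all of its users are therefore minimizers too.

These users have $v(o)=0$ and $v(o')\le v^\star(o')$. Since $p(o'\succ o)=\sigma(v^\star(o'))$, equality holds almost surely. So $\mathcal F$ is a frame.

A user whose list contains $i$ prefers $g_i^-$ to $o'$ with probability at least $1/2$. Evaluating the win rate under $\mathcal F$ gives
$$\Pr[i\in I]\le2\,p(g_i^-\succ o')\le2\big(L/N+e^{-0.8\Gamma}\big)=O(1/\beta).$$
By Lemma 10(ii), every average height is at most $6\Gamma+O(1)$. ∎

### D.2 Proof of Theorem 3

**The levels.** Use the frame above, with $\lambda=1$ and $K=\lceil\beta\rceil$. Then $T_o=f_1\in V$ and $T_{o'}(s)=s/(s+W)$. By symmetry, all $g_i^-$ share one function $T_-$, and all $g_i^+$ share one function $T_+$.

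Let $S$ consist of thirteen integers $\ell_1<\dots<\ell_{13}$, chosen as follows:

- $\ell_1,\dots,\ell_8$ are $3,\dots,10$.
- $\log\ell_9,\log\ell_{10},\log\ell_{11}$ lie within 1 of the midpoints of the empty height intervals directly above tiers 1, 2, and 3 of $v^\star$, respectively.
- $\ell_{12}=\lfloor e^{7\Gamma}\rfloor$ and $\ell_{13}=\lfloor e^\beta\rfloor$.

**Matching the moments.** Fix a basis $h=(h_1,\dots,h_8)$ of $V$ in which $h_1=1$ and the other functions vanish at infinity. Let $\gamma=(h,T_-,T_{o'},T_+)$, a function with values in $\mathbb R^{11}$. By Lemma 10 and $L/N\to0$, as $\beta\to\infty$,
$$\gamma(\ell_k)\to\begin{cases}(h(\ell_k),0,0,0)&k\le8,\\ (e_1,1,0,0)&k=9,\\ (e_1,1,1,0)&k=10,\\ (e_1,1,1,1)&k=11,12,13,\end{cases}$$
where $e_1=(1,0,\dots,0)\in\mathbb R^8$. The vectors $h(\ell_1),\dots,h(\ell_8)$ are independent by interpolation, so the first eleven limits form a basis.

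For each $\rho\in[\frac13,\frac23]$, there is thus a unique signed measure $\epsilon_\rho$ on $\{\ell_1,\dots,\ell_{11}\}$ such that
$$\nu_\rho=\rho\,\delta_{\ell_{13}}+(1-\rho)\,\delta_{\ell_{11}}-\delta_{\ell_{12}}+\epsilon_\rho\qquad\text{satisfies}\qquad\int\gamma\,d\nu_\rho=0.$$
Here $\delta_\ell$ is the point mass at $\ell$. The correction $\epsilon_\rho$ is affine in $\rho$. Because the last three limits coincide, its total variation is $o(1)$, uniformly in $\rho$.

The positive and negative parts of $\nu_\rho$ have equal mass, since $h_1=1$. Normalize them to probability distributions $P_\rho$ and $Q_\rho$. These depend continuously on $\rho$ and give $\gamma$ the same expectation.

Since $\ell_{12}/\ell_{11}\to\infty$ and $\ell_{13}/\ell_{12}\to\infty$, independent draws $s\sim P_\rho$ and $s'\sim Q_\rho$ satisfy
$$\mathbb E\Big[\frac{s}{s+s'}\Big]=\rho+o(1).$$
By the intermediate value theorem, some $\rho$ makes this exactly $1/2$. Fix it, and drop the subscript.

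**The disguise.** Under $\Pi_j$, let the coordinates be independent, with $s_j\sim P$ and $s_i\sim Q$ for $i\ne j$. Then (D1) holds, because $P$ and $Q$ agree on $V$ and on each $T_g$, and all win rates between candidates are $1/2$.

For (D2), note that $V$ and $T_{o'}$ span all functions $q(s)/(\Lambda(s)(s+W))$ with $\deg q\le8$. Suppose that $P$ or $Q$ had at most four support points. Take $q=\prod(s-\ell)^2$ over those points. The corresponding function has mean zero under that distribution and positive mean under the other, a contradiction. So each support has at least five points. The supports are disjoint subsets of thirteen levels, so each has at most eight.

For (D3), the polynomial-time computable reals form a real closed field (Ko and Friedman, 1982), which contains $e^\beta$. A nonempty semialgebraic set defined over a real closed subfield of $\mathbb R$ has a point in that subfield. The admissible weight vectors $e^{v^\star}$ form such a set. Once $v^\star$ is chosen in this way, so do the admissible $\rho$. Hence all constants can be taken polynomial-time computable.

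**The distortion.** We have $P(\ell_{13})\ge\frac13-o(1)$, whereas $Q$ is supported on heights at most $7\Gamma$. Consider any population with the win rates of a planted population. By Lemmas 1 and 11, the planted candidate has average utility at least $1/4$, and every other alternative has average utility $O(\log\beta/\beta)$. The instance is therefore identifiable.

By Lemma 2, every efficient method outputs the planted candidate with probability below $2/K$ on some planted population. There it obtains average utility at most $2/K+O(\log\beta/\beta)=O(\log\beta/\beta)$. ∎

## E Supplemental Materials for Section 5

*Proof of Theorem 4.*

**The frame.** Let $G=\{o,o'\}$, where every user has $u(o)=0$ and $u(o')=1$. No other utilities make $o'$ beat $o$ with probability as large as $\sigma(\beta)$. So this is a frame with $W=e^\beta$.

**The levels.** Put $\lambda=\lfloor e^\beta/5\rfloor$, $\varepsilon=\beta^{-2}$, and $K=\lceil\beta^2\rceil$. Let $S$ consist of the eleven increasing levels
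$$\ell_0=\frac1\lambda,\qquad\ell_1=\frac{1+\varepsilon}\lambda,\qquad\ell_2=\varepsilon,\qquad\ell_k=\frac k{10}\quad(3\le k\le10).$$
Let $E(s)=\Lambda(s)(s+W/\lambda)$. The functions $T_o$ and $T_{o'}$, and every member of $V$, have the form $q(s)/((\lambda s+1)E(s))$ with $\deg q\le9$. Define
$$\nu_k=\frac{(\lambda\ell_k+1)\,E(\ell_k)}{\prod_{k'\ne k}(\ell_k-\ell_{k'})}.$$
The tenth divided difference of a polynomial of degree at most 9 is zero. Hence $\sum_k\nu_kh(\ell_k)=0$ for every $h\in V\cup\{T_o,T_{o'}\}$, including $h=1$.

The sign of $\nu_k$ is $(-1)^k$. Let $P$ and $Q$ be the distributions proportional to $|\nu_k|$ on the even-indexed and odd-indexed levels, respectively. They have the same normalizing constant, and they agree on $V$, $T_o$, and $T_{o'}$.

**The disguise.** To draw from $\Pi_j$, choose $i\in[K]$ uniformly. Draw $s_i$ from $P$ if $i=j$, and from $Q$ otherwise. Set all other coordinates to $\ell_0$, which corresponds to utility zero.

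At most one coordinate differs from $\ell_0$. So it suffices to check (D1) for the one-variable functions obtained by fixing the other argument at $\ell_0$. These lie in the span of $V$, $T_o$, and $T_{o'}$, because $s/(s+\ell_0)=T_o(s)$. Thus (D1) holds.

Each coordinate takes at most six values, which gives (D2). All constants lie in $\mathbb Q(e^\beta)$, which gives (D3).

**The utility ratio.** Let $Z=\lambda E(0)/\prod_{k\ge2}\ell_k=\Theta(\lambda/\varepsilon)$. The quantity $1/\lambda$ is exponentially small, $W/\lambda\to5$, and $E(s)=E(0)(1+O(s))$ on $[0,1]$. Therefore
$$|\nu_1|=\frac{(2+\varepsilon)\,E(\ell_1)}{(\varepsilon/\lambda)\prod_{k\ge2}(\ell_k-\ell_1)}=\frac{2Z}{\varepsilon}\,(1+O(\varepsilon)),$$
$$\nu_2=\frac{(\lambda\varepsilon+1)\,E(\varepsilon)}{(\varepsilon-\ell_0)(\varepsilon-\ell_1)\prod_{k\ge3}(\ell_k-\varepsilon)}=Z\,(1+O(\varepsilon)),$$
$$|\nu_k|=O(\lambda)=O(\varepsilon Z)\qquad(k\ge3).$$

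Level $\ell_k$ corresponds to height $\log(\lambda\ell_k)\in[0,\beta]$. This height is at most $\varepsilon$ for $k=1$, and equals $\beta-2\log\beta-O(1)$ for $k=2$. So in a planted population $\mathcal D_j$, for every $i\ne j$,
$$\frac{\mathsf{AvgUtil}(a_j)}{\mathsf{AvgUtil}(a_i)}=\frac{\sum_{k\text{ even}}|\nu_k|\log(\lambda\ell_k)}{\sum_{k\text{ odd}}|\nu_k|\log(\lambda\ell_k)}\ge\frac{(1-O(\varepsilon))(\beta-2\log\beta-O(1))}{2+O(\varepsilon\beta)}\ge\varrho,$$
where $\varrho=\beta/2-\log\beta-C_0$ for an absolute constant $C_0\ge0$.

**The distortion.** Let $\pi_{\mathrm{ref}}$ be uniform on the candidates, and let $\tau=\log K$. The feasible policies are exactly the distributions over candidates. By Lemma 1(b) and the frame property, the win rates of a planted population determine every average utility.

By Lemma 2, every efficient method outputs the planted candidate with probability below $2/K$ on some planted population. Its distortion there is at least
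$$\frac1{2/K+1/\varrho}\ \ge\ \varrho-\frac{2\varrho^2}K\ \ge\ \frac\beta2-\log\beta-C_0-\frac12.\qquad∎$$
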